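\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Cnet}{C_{\mathrm{net}}}
\newcommand{\Ctot}{C_{\mathrm{tot}}}

\begin{document}
\title{Net communication cost and a sequential quantum reverse Shannon theorem with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With free entanglement, a long block of uses of a quantum channel $\cN$ can be simulated with $I(\cN)$ classical bits per use, where $I(\cN)$ is the mutual information of the channel. This paper considers sequential simulation, in which each output is due before the next input arrives and the discriminator is adaptive. The simulator is charged its \emph{net} cost: the bandwidth of the forward link, minus the rate of a delay-tolerant background message carried by the same link. For every finite-dimensional channel, with free entanglement and free feedback from receiver to sender, I prove that the net cost lies between $I(\cN)$ and $I(\cN)+20\log_2(I(\cN)+2)+87$. If the channel uses are served in groups of a fixed size $k$, the net cost per use is therefore $I(\cN)+O(k^{-1}\log k)$. The main step is an exact simulation of a single channel use, again with entanglement and feedback, in which the number of forward bits is in superposition and its expectation obeys the same dimension-independent bound. I then show that feedback cannot be removed: there are channels with $I(\cN)\leq8$ whose net cost without feedback is arbitrarily large. The same channels are arbitrarily expensive if feedback is free but every forward bit is charged.
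\end{abstract}
\maketitle

\section{Introduction}

The quantum reverse Shannon theorem \cite{BDHSW14,BCR11} states that, when entanglement is free, $n$ uses of a channel $\cN_{A\to B}$ can be simulated with about $nI(\cN)$ bits of classical communication. The mutual information $I(\cN)$ is also the entanglement-assisted capacity \cite{BSST02}, and so this one number governs conversions between channels. The simulation, however, is a block code. Alice collects all $n$ inputs before Bob produces any output. An actual channel does not make its user wait, and a block code cannot replace it in a protocol whose inputs depend on earlier outputs.

Wilde \cite{W18} proposed that a simulation should be required to pass every sequential test \cite{GW07,CDP08}, and he developed this notion for the entanglement cost. That problem has recently been solved for channels with a qubit input or output \cite{F26,AF26}. He also asked what happens to the reverse Shannon theorem under the same requirement, and in particular whether the mutual information survives as the answer.

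For classical channels it survives up to a logarithmic term. One use of a classical channel can be simulated exactly, with shared randomness, by a message of expected length $I+O(\log(I+2))$ \cite{HJMR10,LE18,Li26}, and this can be repeated call by call. The direct quantum analogue is false. Anshu, Garg, Harrow, and Yao \cite{AGHY} showed that the expected number of bits needed for one use of a quantum channel can greatly exceed $I(\cN)$. The difficulty is that the length of a message is a record, and this record destroys coherence between cheap and expensive components of the input. One can keep the length in superposition \cite{SW01,BF02}, but then the link has to be reserved for the longest possible message.

In this paper, I show that the mutual information is recovered if the reserved bandwidth is shared with other traffic. The link carries both the simulation, which tolerates no delay, and a classical background message, which only has to arrive by the end. The net cost $\Cnet(\cN)$ is the bandwidth that the simulation takes away from the background message (Section~\ref{sec:notions}). With free entanglement and free feedback, every finite-dimensional channel satisfies
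\begin{equation}
I(\cN)\leq\Cnet(\cN)\leq I(\cN)+20\log(I(\cN)+2)+87. \label{eq:main}
\end{equation}

Most of the work concerns a single channel use (Section~\ref{sec:oneshot}). I prove that any isometry $A\to BE$ can be implemented exactly, with $B$ ending at Bob and $E$ at Alice, by a protocol with feedback whose forward communication has a length in superposition and expectation at most $I+O(\log(I+2))$. To my knowledge, this is the first such bound for general quantum channels. In Section~\ref{sec:seq}, I fill the unused bits with background data and obtain \eqref{eq:main}. Section~\ref{sec:example} shows that without feedback the net cost is not bounded by any function of $I(\cN)$, although feedback makes no difference to the rate of block simulation. Section~\ref{sec:concl} lists what remains open.

The construction draws on several earlier ideas. The ports come from port-based teleportation \cite{IH08} and convex splitting \cite{ADJ17}. The way of counting communication in superposition is modeled on Las Vegas query complexity \cite{BY23}, and crediting a code for auxiliary data is familiar from bits-back coding \cite{FH97}. The argument of Section~\ref{sec:seq} adapts the entanglement battery of Adesso and Fang \cite{AF26} (see also \cite{A14}), including their device of making the mean consumption independent of the input. Here the level of the battery is the number of background bits delivered so far.

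\section{Notions of communication cost for channel simulation}
\label{sec:notions}

All systems are finite dimensional, logarithms are binary, and scalars in operator inequalities denote multiples of the identity. The norm $\|\cdot\|$ is the operator norm or the Euclidean norm, and $\pi$ denotes a maximally mixed state.

\subsection{Mutual information of a channel}

Let $V:A\to B\otimes E$ be an isometric extension of $\cN_{A\to B}$, and let a reference $R$ purify the input $\rho_A$. Define
\begin{equation}
I(\rho,\cN)\equiv I(R;B)=H(\rho)+H(B)_{V\rho V^\dag}-H(E)_{V\rho V^\dag},\qquad I(\cN)\equiv\max_\rho I(\rho,\cN). \label{eq:MI}
\end{equation}
The function $I(\rho,\cN)$ is concave in $\rho$, and $I(\cN^{\otimes k})=kI(\cN)$ \cite{AC97}. We also use the fact that $H(Z|Y)$ changes by at most $2\varepsilon\log|Z|+(1+\varepsilon)h_2(\varepsilon/(1+\varepsilon))$ between states at trace distance $\varepsilon$, where $h_2$ is the binary entropy \cite{Win16}. This bound does not involve $|Y|$.

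\subsection{Sequential simulation and its net cost}

\begin{definition}
In an $(n,w,m,\varepsilon)$ sequential code for $\cN$, Alice and Bob share an arbitrary entangled state, and Alice is then given a string $u\in\{0,1\}^m$. There are $n$ calls. In call $i$, the discriminator hands $A_i$ to Alice, Alice sends $w$ classical bits to Bob, and Bob hands $B_i$ to the discriminator. Local operations and memory are free. So is feedback: Bob may send any systems to Alice before, between, and after her bits. After the last call, Bob outputs a string $\hat u$.

The discriminator has a quantum memory and may prepare each input from the earlier outputs. For every $u$ and every discriminator, the joint state of its final memory and $\hat u$ must be within trace distance $\varepsilon$ of $\rho^{\mathrm{ideal}}\otimes|u\rangle\langle u|$, where $\rho^{\mathrm{ideal}}$ is the result of $n$ calls to the actual channel.
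\end{definition}

Because entanglement is free, it does not matter whether the feedback is classical or quantum. A net rate $c$ is achievable if, for some fixed $w$, there are $(n,w,m_n,\varepsilon_n)$ codes with $\varepsilon_n\to0$ and $\limsup_n(w-m_n/n)\leq c$. The \emph{net cost} $\Cnet(\cN)$ is the infimum of the achievable net rates.

Two variants serve for comparison. The one-way net cost $\Cnet^{\to}(\cN)$ is defined in the same way, but with no feedback. The total cost $\Ctot(\cN)$ allows feedback but has no background message. Instead, the number of forward bits in a call may be a classical random variable, with Bob knowing before each bit whether it will be sent. Then $\Ctot(\cN)$ is the infimum of all $c$ for which vanishing error is possible with at most $nc$ forward bits in $n$ calls.

\subsection{Lower bound on the net cost}

\begin{proposition}
\label{prop:converse}
Every channel satisfies $\Cnet(\cN)\geq I(\cN)$.
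\end{proposition}

\begin{proof}
Let the background message $U$ be uniform, and in every call input a maximizer of \eqref{eq:MI}, purified by $R_i$. Consider the mutual information between $UR^n$ and the collection of Bob's systems and past outputs. It starts at zero. Local operations and feedback do not increase it, and a classical bit increases it by at most one. Hence $I(UR^n;\hat UB^n)\leq nw$. Its ideal value is $m+nI(\cN)$, and so continuity gives
\begin{equation}
nw\geq(1-2\varepsilon)m+nI(\cN)-2\varepsilon n\log|A|-2.
\end{equation}
For fixed $w$ and $\varepsilon\to0$, this implies $\limsup m/n\leq w-I(\cN)$.
\end{proof}

This proof does not use the order of the calls. For block simulation, then, neither feedback nor net accounting lowers the rate below $I(\cN)$.

\section{Exact simulation of a single channel use}
\label{sec:oneshot}

\subsection{Request protocols}

A \emph{request gate} is the isometry
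\begin{equation}
|x\rangle_{\mathrm{Alice}}|g\rangle_{\mathrm{Bob}}\mapsto|x,g\rangle_{\mathrm{Alice}}|g,gx\rangle_{\mathrm{Bob}},\qquad x,g\in\{0,1\}. \label{eq:gate}
\end{equation}
If $g=1$, Bob receives a coherent copy of Alice's bit. If $g=0$, he receives nothing. We charge only for the component with $g=1$.

\begin{definition}
A request protocol starts with an input $A$ held by Alice and a fixed shared pure state. It is a finite sequence of local isometries, transfers of registers from Bob to Alice, and request gates. At the end Bob holds only $B$, so that the protocol defines an isometry $U:A\to B\otimes F$ with $F$ held by Alice. Its cost is the operator
\begin{equation}
C\equiv\sum_jU_j^\dag G_jU_j
\end{equation}
on $A$, where $U_j$ is the isometry performed before the $j$th gate and $G_j$ projects onto $g=1$ at that gate.

The protocol \emph{heralds} a linear map $X:A\to B\otimes E$ if $X=(1_B\otimes D)U$ for some contraction $D:F\to E$. If $X$ is an isometry, we say that the protocol \emph{implements} $X$.
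\end{definition}

In the last case, Alice's filter $D$ succeeds with certainty, and so the simulation is exact and deterministic. The number $\Tr\{C\rho\}$ is the expected number of bits requested on input $\rho$.

\begin{theorem}
\label{thm:oneshot}
Let $V$ be an isometric extension of a finite-dimensional channel $\cN$.
\begin{enumerate}
\item[(a)] Every request protocol implementing $V$ has $\Tr\{C\rho\}\geq I(\rho,\cN)$ for all $\rho$.
\item[(b)] For every full-rank $\rho$, some request protocol implements $V$ with $\Tr\{C\rho\}\leq I(\rho,\cN)+20\log(I(\rho,\cN)+2)+84$.
\item[(c)] Some request protocol implements $V$ with $C\leq I(\cN)+20\log(I(\cN)+2)+85$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. We first construct a length observable on $BE$ whose mean is close to the mutual information. Next we transfer $B$ approximately at that length, leaving no record of the length. Finally we remove the error by summing a geometric series of protocols.

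Let us begin with some elementary operations. If both parties hold a copy of a label, they can run a protocol \emph{conditioned} on one value of that label. To do so, they give the protocol its own registers, write its local isometries as unitaries, and control these on the label. For other values of the label, its gates are called with $g=0$, and its registers stay in a fixed state that ends up with Alice.

\begin{proposition}
\label{prop:tools}
Let $V:A\to B\otimes E$ be an isometry, and set $b\equiv2\lceil\log|B|\rceil$.
\begin{enumerate}
\item[(i)] Every contraction $A\to B\otimes E$ is heralded at cost at most $b$.
\item[(ii)] If finitely many maps $X_j$ are heralded at costs $C_j$, and $q_j\geq0$ satisfy $\sum_jq_j\leq1$, then $\sum_jq_jX_j$ is heralded at cost $\sum_jq_jC_j$.
\item[(iii)] If $\sqrt p\,V$ is heralded at cost $C$, with $0<p<1$, then $V$ is implemented at cost at most $(C+1)/p+1$.
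\item[(iv)] If $V$ is implemented at cost $C\leq c$, with $c$ a positive integer, then $V$ is implemented at cost equal to the scalar $c+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Alice applies an isometric dilation of the contraction and teleports $B$ coherently. Bob requests the $b$ correction bits, uses them, and returns them. They are left in a fixed state.

(ii) This is the usual linear-combination construction \cite{CW12}. The zero map is heralded at no cost, so assume $\sum_jq_j=1$. The parties share $\sum_j\sqrt{q_j}|j\rangle|j\rangle$ and run the $j$th protocol conditioned on $j$. Bob returns his label. Alice applies the contraction $\sum_j\sqrt{q_j}\langle j,j|\otimes D_j$, where $D_j$ is the $j$th filter together with the projection of the unused registers onto their fixed state.

(iii) Alice dilates her filter to an isometry with a success flag, and Bob requests the flag. The failure branch is $\sqrt{1-p}$ times an isometry. Conditioned on failure, Bob returns his output, Alice inverts this isometry to recover the input, and they try again. After $t$ failures they use (i). The overall isometry is $V$ tensored with a fixed state. The cost is at most $(C+1)/p+(1-p)^tb$, and we take $t$ large.

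(iv) Before the protocol, Alice applies the isometry $\sqrt{C/c}\otimes|0\rangle+\sqrt{1-C/c}\otimes|1\rangle$. Bob requests the new qubit, makes $c$ dummy requests if it equals one, and returns everything. Alice now holds an isometric image of the input and inverts the isometry. The added cost is $1+c-C$.
\end{proof}

\subsection{From mutual information to a length observable}

Fix a full-rank state $\sigma_B$ with purification $|\sigma\rangle_{B'B}$, where $|B'|=|B|$. A copy of $|\sigma\rangle$, with $B'$ at Alice and $B$ at Bob, is called a \emph{port}. Every linear map $X:\mathcal H\to B\otimes E$ has a unique representation
\begin{equation}
X\phi=(x\otimes1_B)(\phi\otimes|\sigma\rangle),\qquad x:\mathcal H\otimes B'\to E. \label{eq:rep}
\end{equation}
Define the norm $\|X\|_\sigma\equiv\|x\|$. Then $\|X\|\leq\|X\|_\sigma$ and $\|XM\|_\sigma\leq\|X\|_\sigma\|M\|$. Expanding in an eigenbasis of $\sigma$ gives
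\begin{equation}
\|X\|_\sigma^2=\|\Omega(XX^\dag)\|,\qquad\Omega(\Theta)\equiv\Tr_B\{\sigma^{-1/2}\Theta\sigma^{-1/2}\}. \label{eq:Omega}
\end{equation}

\begin{definition}
An operator $Q$ on $A$ is a \emph{budget} for $X:A\to B\otimes E$ if there are maps $Y_0,Y_1,\ldots$ such that
\begin{equation}
\|Y_s\|_\sigma^2\leq2^s,\qquad\sum_{s\geq0}(X-Y_s)^\dag(X-Y_s)\leq Q.
\end{equation}
\end{definition}

One can think of $Y_s$ as the part of $X$ that is affordable with $s$ bits. The next bound is in the spirit of Kosaki's variational formula for the relative entropy \cite{K86}.

\begin{proposition}
\label{prop:budget}
Let $\rho$ have full rank, let $\sigma_B$ and $\rho_E$ be the marginals of $V\rho V^\dag$, and restrict $B$ and $E$ to their supports. Then $V$ has a budget $Q$ with $\Tr\{Q\rho\}\leq I(\rho,\cN)+2$.
\end{proposition}

\begin{proof}
On the Hilbert--Schmidt space of maps $A\to B\otimes E$, consider the positive definite operator $\Delta(M)\equiv(\sigma^{-1}\otimes\rho_E)M\rho^{-1}$. Set
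\begin{equation}
Y_s\equiv(1+2^{-s}\Delta)^{-1}V,\qquad V_0\equiv\Delta^{-1/2}V=(\sigma^{1/2}\otimes\rho_E^{-1/2})V\rho^{1/2}.
\end{equation}
We have $\Omega(V_0V_0^\dag)=1_E$, so that $\|V_0\|_\sigma=1$. By \eqref{eq:Omega}, the maps $\Delta^{it}(M)=(\sigma^{-it}\otimes\rho_E^{it})M\rho^{-it}$ preserve $\|\cdot\|_\sigma$. The Fourier identity $\sqrt x/(1+x)=\int_{\mathbb R}x^{it}\,dt/(2\cosh\pi t)$ gives
\begin{equation}
Y_s=2^{s/2}\int_{\mathbb R}(2^{-s}\Delta)^{it}V_0\,\frac{dt}{2\cosh\pi t}.
\end{equation}
The measure has total mass $1/2$, and therefore $\|Y_s\|_\sigma^2\leq2^s$.

Let the random variable $\xi$ follow the spectral distribution of $\Delta$ in the unit vector $V\rho^{1/2}$. Then $\mathbb E\log\xi=I(\rho,\cN)$ by \eqref{eq:MI}, and $\mathbb E\,\xi^{-1}=\Tr\{\rho V_0^\dag V_0\}\leq1$. Right multiplication by $\rho^{1/2}$ commutes with $\Delta$. Hence $Q\equiv\sum_s(V-Y_s)^\dag(V-Y_s)$ satisfies
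\begin{equation}
\Tr\{Q\rho\}=\mathbb E\sum_{s\geq0}\Big(\frac{\xi}{2^s+\xi}\Big)^2\leq1+\mathbb E\int_0^\infty\frac{\xi\,dv}{2^v+\xi}=1+\mathbb E\log\xi+\mathbb E\log(1+\xi^{-1}).
\end{equation}
The last term is at most one by Jensen's inequality.
\end{proof}

From now on, let $0<\gamma\leq1/32$ and $\lambda\equiv\log(1/\gamma)\geq5$.

\begin{proposition}
\label{prop:length}
Let $X:A\to B\otimes E$ be a contraction with budget $Q$. There are orthogonal projectors $P_1,\ldots,P_{r_*}$ on $B\otimes E$, summing to the identity, such that $\|P_r\|_\sigma^2\leq2^r$ and
\begin{equation}
\Lambda\equiv\sum_rr\,X^\dag P_rX\leq(1+2\gamma)Q+2\lambda+7. \label{eq:Lambda}
\end{equation}
\end{proposition}

\begin{proof}
With $Y_s$ as in the definition of a budget, set
\begin{equation}
\Theta\equiv\frac{1}{2\Tr\{\sigma^{-1}\}}+\frac\gamma4\sum_{s\geq0}2^{-(1+\gamma)s}Y_sY_s^\dag.
\end{equation}
Since $\sum_s2^{-\gamma s}\leq2/\gamma$, we have $\Omega(\Theta)\leq1$, which plays the role of the Kraft inequality. In particular, $\|\Theta^{1/2}\|\leq\|\Theta^{1/2}\|_\sigma\leq1$. Let $P_r$ be the spectral projector of $\Theta$ for $(2^{-r},2^{1-r}]$. Only finitely many of these are nonzero, and $P_r\leq2^r\Theta$ gives $\|P_r\|_\sigma^2\leq2^r$. Also,
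\begin{equation}
\sum_rrP_r\leq1+\log(1+\Theta^{-1})=1+\int_0^\infty(1+2^v\Theta)^{-1}dv. \label{eq:logint}
\end{equation}

For vectors $a,a'$ and an operator $M>0$, the Cauchy--Schwarz inequality gives $\langle a+a',(1+M)^{-1}(a+a')\rangle\leq\|a\|^2+\langle a',M^{-1}a'\rangle$. The definition of $\Theta$ gives $Y_s^\dag\Theta^{-1}Y_s\leq(4/\gamma)2^{(1+\gamma)s}$. Thus, for all $s$ and $v$,
\begin{equation}
X^\dag(1+2^v\Theta)^{-1}X\leq(X-Y_s)^\dag(X-Y_s)+\frac4\gamma2^{(1+\gamma)s-v}. \label{eq:split}
\end{equation}
Let $v_0\equiv2\lambda+3$. For $v<v_0$, bound the left side by one. On the interval $(1+2\gamma)s\leq v-v_0<(1+2\gamma)(s+1)$, use \eqref{eq:split} with that value of $s$. Its last term is then at most $(\gamma/2)2^{-\gamma s}$, and these numbers sum to at most one. By \eqref{eq:logint}, $\Lambda\leq1+v_0+(1+2\gamma)(Q+1)$, which implies \eqref{eq:Lambda}.
\end{proof}

\subsection{Transferring a system without recording its length}

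The next protocol places $B$ in one of many ports and tells Bob its address, most significant bits first. A component of length $r$ needs only the last $n_r$ bits of the address. It waits until these are due and then joins the components already under way. Alice can perform this merger by herself, and after it Bob's record of the length can be erased.

\begin{proposition}
\label{prop:transfer}
Let $P_1,\ldots,P_{r_*}$ be orthogonal projectors on $\mathcal H=B\otimes E$ that sum to the identity and satisfy $\|P_r\|_\sigma^2\leq2^r$. Set $n_r\equiv\lceil r+4\log r+2\log(3/\gamma)\rceil$. There is a request protocol, whose input is a copy of $\mathcal H$ held by Alice, that heralds a map $W:\mathcal H\to B\otimes E$ with
\begin{equation}
\|W-1\|\leq\gamma,\qquad\|WP_r\|_\sigma\leq2^{n_r},\qquad C=\sum_r(n_r+2\lfloor\log r\rfloor+1)P_r.
\end{equation}
\end{proposition}

\begin{proof}
Put $n_0\equiv0$ and $L_r\equiv2^{n_r}$. The protocol runs through stages $r=r_*,\ldots,1$. At stage $r$, Bob holds a counter with values in $\{0,\ldots,r\}$ and systems $B_1,\ldots,B_{L_r}$. Alice's space is the direct sum of a \emph{waiting} sector $\mathcal H\otimes B'^{\otimes L_r}$ and an \emph{active} sector $\mathbb C^{L_r}\otimes E\otimes B'^{\otimes(L_r-1)}$. Define isometries into the corresponding joint spaces by
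\begin{equation}
S_r^0\phi\equiv\phi_{\mathcal H}\otimes|\sigma\rangle^{\otimes L_r},\qquad
S_r^1\phi\equiv\frac1{\sqrt{L_r}}\sum_{j=1}^{L_r}|j\rangle\otimes\phi_{B_jE}\otimes\bigotimes_{i\neq j}|\sigma\rangle_{B_i'B_i}.
\end{equation}
Writing Bob's counter first, the intended state at the start of stage $r$ is
\begin{equation}
\Psi_r\phi\equiv\sum_{i\leq r}|i\rangle\otimes S_r^0P_i\phi+|r\rangle\otimes S_r^1P_{>r}\phi,
\end{equation}
where $P_{>r}\equiv\sum_{i>r}P_i$. Each $\Psi_r$ is an isometry, and $\Psi_0\phi=|0\rangle\otimes\phi_{BE}$ is the desired output.

\emph{Initialization.} The parties share $L_{r_*}$ ports. Alice measures $\{P_r\}$ coherently and encodes the result in a prefix-free word of length $2\lfloor\log r\rfloor+1$ \cite{E75}. Bob requests bits until the word is complete, sets his counter to $r$, and returns his other work registers. All of the work registers are functions of $r$, so Alice can erase them, conditioned on $P_r$. The state is now exactly $\Psi_{r_*}\phi$.

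\emph{First half of stage $r$: merging.} Let $y$ represent $P_r$ as in \eqref{eq:rep}, and let $y_j$ denote $y$ acting on $\mathcal H\otimes B_j'$. Alice's operator
\begin{equation}
\Gamma\equiv L_r^{-1/2}\sum_j|j\rangle\otimes y_j
\end{equation}
maps the waiting sector to the active sector, and we let it vanish on the latter. It satisfies $\Gamma S_r^0=S_r^1P_r$. For its adjoint,
\begin{equation}
\Gamma^\dag S_r^1\phi=\frac1{L_r}\sum_j(y^\dag\phi)_{\mathcal HB_j'B_j}\otimes\bigotimes_{i\neq j}|\sigma\rangle_{B_i'B_i}.
\end{equation}
By \eqref{eq:rep}, $y^\dag\phi=P_r\phi\otimes|\sigma\rangle+\phi^\perp$, where $\phi^\perp$ is orthogonal to $\mathcal H\otimes|\sigma\rangle$ and $\|\phi^\perp\|\leq2^{r/2}\|\phi\|$. The contributions of $\phi^\perp$ for different $j$ are mutually orthogonal. Therefore
\begin{equation}
\|\Gamma^\dag S_r^1-S_r^0P_r\|\leq\sqrt{2^r/L_r}\leq\gamma/(3r^2).
\end{equation}

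Define the isometry $S(a,a')\equiv S_r^0a+S_r^1a'$ on $\mathcal H\oplus\mathcal H$, and the anti-Hermitian operators $N\equiv\Gamma-\Gamma^\dag$ and $N_0(a,a')\equiv(-P_ra',P_ra)$. We have shown that $\|NS-SN_0\|\leq\gamma/(3r^2)$. Integrating the derivative of $e^{tN}Se^{-tN_0}$ gives
\begin{equation}
\|e^{\pi N/2}S-Se^{\pi N_0/2}\|\leq\pi\gamma/(6r^2). \label{eq:stageerror}
\end{equation}
If $P_ra'=0$, then $e^{\pi N_0/2}(a,a')=(a-P_ra,a'+P_ra)$. Alice applies the local unitary $e^{\pi N/2}$. Up to the error in \eqref{eq:stageerror}, it turns $\Psi_r\phi$ into
\begin{equation}
\sum_{i<r}|i\rangle\otimes S_r^0P_i\phi+|r\rangle\otimes S_r^1P_{\geq r}\phi. \label{eq:merged}
\end{equation}

\emph{Second half of stage $r$: sending address bits.} Divide the ports into groups of size $L_{r-1}$, and write $j=(z,j')$, where the group index $z$ has $n_r-n_{r-1}$ bits. If his counter equals $r$, Bob sets $g=1$ and lowers the counter to $r-1$. Otherwise he sets $g=0$. With this control he requests the bits of $z$, which Alice takes to be zero in the waiting sector. He exchanges the group whose index he receives with group zero. He keeps group zero and the counter, and returns everything else. In the active sector, Alice reorders her port halves in the corresponding way, conditioned on $z$.

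These operations turn \eqref{eq:merged} into
\begin{equation}
\sum_{i<r}|i\rangle\otimes S_{r-1}^0P_i\phi\otimes\chi_0+|r-1\rangle\otimes S_{r-1}^1P_{\geq r}\phi\otimes\chi_1.
\end{equation}
Here $\chi_0$ and $\chi_1$ describe the discarded ports and the copies of $g$ and $z$. They are unit vectors, independent of $\phi$ and held entirely by Alice. Conditioned on her sector, she maps each to the same standard vector and sets it aside. What remains is exactly $\Psi_{r-1}\phi$.

\emph{Error.} After stage one, Bob returns the counter. Alice's filter projects onto the active sector, counter zero, and the standard vectors. All steps before the filter are isometries, so the errors add, and $\|W-1\|\leq\sum_r\pi\gamma/(6r^2)<\gamma$.

\emph{Cost.} Alice's operations do not change the distribution of Bob's counter, and Bob lowers it deterministically. Whatever the errors, the probability that $g=1$ in stage $r$ is thus exactly $\|P_{\geq r}\phi\|^2$. The stages cost $\sum_r(n_r-n_{r-1})P_{\geq r}=\sum_rn_rP_r$. Adding the initial word gives $C$.

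\emph{Norm of $WP_r$.} For an input in the range of $P_r$, the counter and all controls $g$ have definite values, and Bob receives $n_r$ address bits. Expand $WP_r$ as a sum over their $2^{n_r}$ values. In each term, the output $B$ is Bob's half of one fixed port, on which nothing has acted, while a contraction has been applied to all the other systems. Each term therefore has the form \eqref{eq:rep} with $\|x\|\leq1$. The triangle inequality completes the proof.
\end{proof}

\subsection{Removing the error}

The rescaled error of this protocol has a budget comparable to the original one. This lets us correct it by the same method, with no dependence on the dimension.

\begin{proposition}
\label{prop:remainder}
A contraction $X$ with budget $Q$ can be written as $X=\widetilde X+\gamma X'$, where $\widetilde X$ is heralded at cost at most $(1+9\gamma)Q+14\lambda$, and $X'$ is a contraction with budget $3Q+25\lambda$.
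\end{proposition}

\begin{proof}
Take $P_r$ and $\Lambda$ from Proposition~\ref{prop:length} and $W$ from Proposition~\ref{prop:transfer}. Set $\widetilde X\equiv WX$ and $X'\equiv\gamma^{-1}(1-W)X$. Then $X'$ is a contraction. Since $\log r\leq\gamma r+\lambda$, we have $n_r\leq(1+4\gamma)r+6\lambda+5$.

To herald $\widetilde X$, Alice applies a dilation of $X$, Bob requests its success flag, and they run the transfer conditioned on success. By \eqref{eq:Lambda}, the cost is at most
\begin{equation}
(1+6\gamma)\Lambda+8\lambda+7\leq(1+9\gamma)Q+14\lambda.
\end{equation}

For $0\leq r\leq r_*$, define $Y^{(r)}\equiv\gamma^{-1}(1-W)P_{\leq r}X$. Then
\begin{equation}
\|Y^{(r)}\|_\sigma\leq\gamma^{-1}\sum_{i=1}^r(2^{i/2}+2^{n_i})\leq\gamma^{-1}2^{n_r+2},\qquad(X'-Y^{(r)})^\dag(X'-Y^{(r)})\leq X^\dag P_{>r}X.
\end{equation}
Let $s_0\equiv0$, $s_{r_*+1}\equiv\infty$, and $s_r\equiv2n_r+4+\lceil2\lambda\rceil$ for $1\leq r\leq r_*$. Use $Y^{(r)}$ as the $s$th approximation to $X'$ whenever $s_r\leq s<s_{r+1}$. This is admissible, also for $r=0$ because $Y^{(0)}=0$. As $Y^{(r_*)}=X'$, the resulting sum of squares is at most
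\begin{equation}
\sum_{r=0}^{r_*-1}(s_{r+1}-s_r)X^\dag P_{>r}X=\sum_rs_rX^\dag P_rX\leq2(1+4\gamma)\Lambda+14\lambda+15\leq3Q+25\lambda,
\end{equation}
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
(a) Consider the mutual information between the reference and Bob. Only a request gate can increase it. On Bob's side, the gate dephases $g$ and appends the classical bit $gx$. The increase is at most $H(gx|g)\leq\Pr\{g=1\}$. Summing over gates proves the claim.

(b) Let $Q$ be the budget from Proposition~\ref{prop:budget}. Starting from $X_0=V$, apply Proposition~\ref{prop:remainder} repeatedly to get $X_j=\widetilde X_j+\gamma X_{j+1}$. By induction, $X_j$ has budget $3^j(Q+13\lambda)-13\lambda$. For $j\geq1$, the cost of $\widetilde X_j$ is consequently at most $2\cdot3^j(Q+11\lambda)$. For every $t$,
\begin{equation}
(1-\gamma)V=\sum_{j<t}(1-\gamma)\gamma^j\widetilde X_j+(1-\gamma)\gamma^tX_t.
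\end{equation}
Choose $t$ with $\gamma^tb\leq1$, and herald $X_t$ by Proposition~\ref{prop:tools}(i). Since $\sum_{j\geq1}(3\gamma)^j\leq7\gamma/2$, part (ii) of that proposition heralds $(1-\gamma)V$ at cost at most
\begin{equation}
(1+9\gamma)Q+14\lambda+7\gamma(Q+11\lambda)+1\leq(1+16\gamma)Q+18\lambda.
\end{equation}
Part (iii), with $p=(1-\gamma)^2$, then implements $V$ at cost at most $(1+20\gamma)Q+20\lambda$. Taking $1/\gamma=16(I(\rho,\cN)+2)$ proves (b).

(c) The set of costs of protocols implementing $V$ is convex, by Proposition~\ref{prop:tools}(ii). The function $\rho\mapsto\inf_C\Tr\{C\rho\}$ is concave and nonnegative. By (b), it is at most $c_0\equiv I(\cN)+20\log(I(\cN)+2)+84$ on full-rank states, and hence on all states. The minimax theorem \cite{S58} gives $\inf_C\|C\|\leq c_0$, so that some protocol has $C\leq c_0+1$.
\end{proof}

\section{The sequential reverse Shannon theorem}
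\label{sec:seq}

We now use each gate with $g=0$ to carry one background bit. The number of bits delivered would ordinarily reveal how many requests were made. It is hidden by starting this number in a broad superposition.

\begin{theorem}
\label{thm:main}
With free entanglement and free feedback, the net cost of every finite-dimensional channel $\cN$ satisfies
\begin{equation}
I(\cN)\leq\Cnet(\cN)\leq I(\cN)+20\log(I(\cN)+2)+87.
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:converse}. By Theorem~\ref{thm:oneshot}(c) and Proposition~\ref{prop:tools}(iv), some request protocol implements $V$ at a scalar cost $c$, where $c$ is an integer no larger than the claimed upper bound. Let $w$ be its number of gates. By adding gates with $g=0$, we can assume $w>2\lceil\log|B|\rceil$.

Put $T\equiv\lceil n^{2/3}\rceil$ and $m\equiv(n-T)(w-c)$. Fix the background message $u$, extended by zeros. The state in which $t$ of its bits have been delivered is
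\begin{equation}
|\underline t\rangle\equiv|t\rangle_{\mathrm{Alice}}\otimes|t,u_1\cdots u_t0\cdots0\rangle_{\mathrm{Bob}}.
\end{equation}
In each of the first $T$ calls, Alice applies $\cN$, teleports the output, and uses a spare bit to send the next bit of $u$. Bob then knows $u_1,\ldots,u_T$. From the shared state $T^{-1/2}\sum_{t=0}^{T-1}|t\rangle|t\rangle$, he can therefore prepare $|f\rangle\equiv T^{-1/2}\sum_{t=0}^{T-1}|\underline t\rangle$ by a local operation.

In each remaining call, they run the request protocol with one classical bit per gate. Recall that one classical bit and one ebit implement the coherent copy $|x\rangle_{\mathrm{Alice}}\mapsto|x\rangle_{\mathrm{Alice}}|x\rangle_{\mathrm{Bob}}$ exactly \cite{EJPP00}. Alice adds $x$ to her half of the ebit, measures that half, and sends the outcome, which Bob adds to his half. The outcome is uniform and independent of everything else.

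For a request gate, Bob first sends Alice a coherent copy of $g$. In a fresh qubit she writes $x$ if $g=1$, or $u_{t+1}$ if $g=0$. She copies this qubit coherently to Bob and then erases her own. If $g=0$, Bob swaps the received qubit into position $t+1$ of his data register, and both parties increase $t$ by one. The result is the gate \eqref{eq:gate}, together with the shift $|\underline t\rangle\mapsto|\underline{t+1}\rangle$ when $g=0$.

Regard the states $|\underline t\rangle$ as basis vectors of $\ell^2(\mathbb Z)$, and take a Fourier transform in which the shift is multiplication by $e^{i\theta}$, with $\theta\in[-\pi,\pi]$. At fixed $\theta$, one call acts as $e^{i\theta(w-c)}U(\theta)$. Here $U(\theta)$ is the request protocol with the unitary $e^{i\theta(c/w-G_j)}$ inserted before its $j$th gate, for each $j$. Because the cost is the scalar $c$,
\begin{equation}
U(0)^\dag U'(0)=i(c-C)=0.
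\end{equation}
Each generator $c/w-G_j$ has norm at most one, so $\|U''(\theta)\|\leq w^2$. Hence
\begin{equation}
\|U(0)^\dag U(\theta)-1\|\leq w^2\theta^2/2. \label{eq:secondorder}
\end{equation}

Purify the discriminator and the first $T$ calls. Let $\Upsilon_\theta$ be the final vector when each later call acts as $U(\theta)$, with fresh work registers. The discriminator's isometries preserve the inner product between the vectors for $\theta$ and for zero. By \eqref{eq:secondorder}, each call changes it by at most $w^2\theta^2/2$. It follows that $\|\Upsilon_\theta-\Upsilon_0\|^2\leq\min\{4,nw^2\theta^2\}$.

The accumulated phase $e^{i\theta m}$ shifts $|f\rangle$ by $m$ steps, to a state $|f_m\rangle$. The distribution of $\theta$ in $|f\rangle$ has density $\sin^2(T\theta/2)/(2\pi T\sin^2(\theta/2))\leq\pi/(2T\theta^2)$. The squared distance between the actual final vector and $|f_m\rangle\otimes\Upsilon_0$ is thus at most
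\begin{equation}
\int_{\mathbb R}\frac{\pi}{2T\theta^2}\min\{4,nw^2\theta^2\}\,d\theta=\frac{4\pi w\sqrt n}{T}.
\end{equation}
This tends to zero, uniformly in $u$ and in the discriminator. In $\Upsilon_0$, the discriminator has interacted with the exact channel. In $|f_m\rangle$, every component has $t\geq m$, so the first $m$ positions of Bob's register contain $u$. Finally, $w-m/n\to c$.
\end{proof}

Suppose that inputs arrive in groups of $k$, and that each group must be answered before the next arrives. This is sequential simulation of $\cN^{\otimes k}$, and additivity of the mutual information gives the following.

\begin{corollary}
With free entanglement and free feedback, every finite-dimensional channel satisfies
\begin{equation}
0\leq\frac1k\Cnet(\cN^{\otimes k})-I(\cN)\leq\frac{20\log(kI(\cN)+2)+87}{k}.
\end{equation}
Every net rate above $I(\cN)$ is therefore achievable with a delay that does not grow with the number of channel uses.
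\end{corollary}

\begin{remark}
Ref.~\cite{W18} also asks about sequential simulation of measurements, whose block simulation is treated in \cite{Win04,BRW14}. The results above apply to quantum-to-classical channels as a special case. Note that they use entanglement and feedback, whereas those block codes need only shared randomness.
\end{remark}

\section{An example in which feedback is necessary}
\label{sec:example}

Let $d\geq4$, and let $\psi_{RB_0E}$ purify the maximally mixed state on the antisymmetric subspace of $R\otimes B_0=\mathbb C^d\otimes\mathbb C^d$, with $|E|=d(d-1)/2$. Each one-system marginal of $\psi$ is maximally mixed. Its marginal on $A\equiv B_0\otimes E$ is $P/d$, for a projector $P$ of rank $d$. Put $\eta\equiv1/\log d$ and $K\equiv P+\sqrt\eta(1-P)$. Define a channel with output $B=B_0\oplus\mathbb C|e\rangle$ by
\begin{equation}
\cN_d(\rho)\equiv\Tr_E\{K\rho K\}+(1-\eta)\Tr\{(1-P)\rho\}\,|e\rangle\langle e|.
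\end{equation}
On the range of $P$, this is the Werner--Holevo channel \cite{WH02}. On the orthogonal complement, it transmits $B_0$ with probability $\eta$ and otherwise erases. An isometric extension is $V\phi=K\phi\oplus\sqrt{1-\eta}\,|e\rangle\otimes(1-P)\phi$, with environment $E\oplus A$.

\begin{proposition}
For all $d\geq4$, we have $I(\cN_d)\leq8$.
\end{proposition}

\begin{proof}
For $\rho$ supported on $P$, the inequality $\psi_{RB_0}\leq\frac{2d}{d-1}\pi\otimes\pi$ implies $I(\rho,\cN_d)\leq\log\frac{2d}{d-1}\leq2$. For $\rho$ supported on $1-P$, we have $I(\rho,\cN_d)\leq2\eta\log d=2$. For a mixture of two such states, each of the two positive entropies in \eqref{eq:MI} exceeds its average by at most one, while $H(E)$ is concave. So $I(\rho,\cN_d)\leq4$ whenever $\rho$ commutes with $P$. For a general $\rho$, the average of $\rho$ and $(2P-1)\rho(2P-1)$ commutes with $P$. Concavity and nonnegativity then give $I(\rho,\cN_d)\leq8$.
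\end{proof}

By Theorem~\ref{thm:main}, $\Cnet(\cN_d)$ is bounded independently of $d$. For the lower bounds we compare two inputs. The first is $\psi$, which satisfies $V\psi=\psi$. The second is the subnormalized vector
\begin{equation}
\zeta\equiv\sqrt\eta\,K^{-1}(\Phi_{R'B_0}\otimes\Phi_{EE'}),
\end{equation}
where $\Phi$ denotes a maximally entangled unit vector. Since $\eta K^{-2}\leq1$, its marginals satisfy $\zeta_{R'}\leq\pi_{R'}$ and $\zeta_A\leq\pi_A$. The component of $V\zeta$ with output in $B_0$ is $\sqrt\eta\,\Phi\otimes\Phi$. This component is expensive to produce, and yet it has the same normalized marginal on $B_0$, and on $E$, as the cheap state $\psi$.

We need the continuity of isometric extensions \cite{KSW08}. If two channels are within $\varepsilon$ in normalized diamond distance and have extensions $V$ and $W$, then, after enlarging the environment of $W$, there is an isometry $Y$ between the environments such that
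\begin{equation}
\|W-(1_B\otimes Y)V\|\leq\sqrt{2\varepsilon}. \label{eq:KSW}
\end{equation}

\subsection{Net cost without feedback}

\begin{theorem}
\label{thm:oneway}
As $d\to\infty$, we have $\Cnet^{\to}(\cN_d)\geq(\frac12-o(1))\log\log d$. In particular, the one-way net cost is unbounded on channels with $I(\cN)\leq8$.
\end{theorem}

\begin{proof}
Fix $d$ and a sequence of one-way codes with bandwidth $w$ achieving net rate $c$. Until the last sentence of the proof, $o(1)$ refers to $n\to\infty$.

\emph{Step 1: selecting one call.} Let $U$ be uniform, and input $\bar\rho\equiv(P/d+\pi_A)/2$ independently in every call. Let $T_0$ be Bob's initial share of the entanglement, and let $X_i$ be the $i$th message. Without feedback, we may postpone all of Bob's operations. Fano's inequality gives $I(U;X^n|T_0)\geq(1-\varepsilon)m-1$. This implies $m=O(n)$ and
\begin{equation}
\sum_iH(X_i|UT_0X_1\cdots X_{i-1})\leq nw-(1-\varepsilon)m+1\leq n(c+o(1)).
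\end{equation}
Choose a call $i$ for which $h\equiv H(X|T)\leq c+o(1)$, where $X\equiv X_i$ and $T\equiv UT_0X_1\cdots X_{i-1}$.

Keep the earlier inputs fixed, and let the $i$th vary. This defines a channel $\cM:A\to TX$ whose marginal on $T$ is a constant state $\tau$. After adding a pure ancilla to $T$, Bob's production of $B_i$ is a unitary identification $T\otimes X=B\otimes J$ followed by a trace over $J$. The resulting channel $A\to B$ is within $\varepsilon$ of $\cN_d$. Let $W:A\to B\otimes J\otimes F$ extend $\cM$, and choose $Y$ as in \eqref{eq:KSW}, enlarging $F$ if necessary. Because $X$ is classical, every positive operator $\nu_{R'A}$ satisfies
\begin{equation}
\cM(\nu_{R'A})\leq\nu_{R'}\otimes\Sigma,\qquad\Sigma\equiv\tau\otimes1_X. \label{eq:dom}
\end{equation}

\emph{Step 2: a test for short messages.} Let $\omega\equiv\cM(\bar\rho)\leq\Sigma$. I claim that some operator $0\leq G\leq1$ satisfies
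\begin{equation}
\Tr\{G\Sigma\}\leq d,\qquad\Tr\{(1-G)\omega\}\leq h/\log d. \label{eq:test}
\end{equation}
Work on the support of $\Sigma$, and extend by zero afterwards. For $0<t\leq1$, put $\omega_t\equiv\omega+t(\Sigma-\omega)$ and use the operator quotient of \cite{BT23},
\begin{equation}
G_t\equiv\int_0^\infty(\omega_t+s)^{-1}\omega(\omega_t+s)^{-1}ds.
\end{equation}
With $\omega_t$ in place of the middle factor, this integral equals the identity. Thus $0\leq G_t\leq1$, and $\Tr\{G_t\omega_t\}=\Tr\{\omega\}=1$. Since $t\Sigma\leq\omega_t$, we get $\Tr\{G_t\Sigma\}\leq1/t$. The formula for the derivative of the logarithm gives $t\frac{d}{dt}\Tr\{\omega\ln\omega_t\}=\Tr\{(1-G_t)\omega\}$. By operator monotonicity of the logarithm,
\begin{equation}
\int_{1/d}^1\Tr\{(1-G_t)\omega\}\frac{dt}t\leq\Tr\{\omega(\ln\Sigma-\ln\omega)\}=h\ln2.
\end{equation}
Some $t\in[1/d,1]$ therefore gives \eqref{eq:test}.

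\emph{Step 3: Bob's other systems are weakly correlated with his output.} The quantity $H(X|T)$ is concave in the input and nonnegative, so it is at most $2h$ on input $P/d$. In the state $W\psi$ we have $I(R;T)=0$, and hence $I(R;J)\leq I(R;TX)\leq2h$. By \eqref{eq:KSW} and continuity, $I(R;J)\leq2h+o(1)$ in the state $Y\psi$. This state is invariant under exchanging $R$ and $B_0$. Its marginal $\alpha$ on $BJ$ thus obeys
\begin{equation}
\kappa\equiv D(\alpha\|\beta)=I(B;J)_\alpha\leq2h+o(1),\qquad\beta\equiv\pi_{B_0}\otimes\alpha_J.
\end{equation}
Since $\psi_E=\pi_E$, the state $\beta$ is the marginal on $BJ$ of $\Xi\equiv\Phi_{R'B_0}\otimes Y\Phi_{EE'}$.

Let $Z\equiv\beta^{-1/2}(\beta^{1/2}\alpha\beta^{1/2})^{1/2}\beta^{-1/2}$ be the Fuchs--Caves operator \cite{FC95}, extended by zero outside the support of $\beta$. Then $Z\beta Z=\alpha$. In an eigenbasis of $Z$, with eigenvalues $z_j$, the diagonal entries of $\alpha$ and $\beta$ satisfy $a_j=z_j^2b_j$. Data processing gives $\sum_ja_j\log z_j^2\leq\kappa$, and the negative terms of this sum total at least $-1$. Let $Z_0$ be the part of $Z$ with eigenvalues at most $d^{1/4}$. Markov's inequality and Jensen's inequality give, respectively,
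\begin{equation}
\|(Z-Z_0)\Xi\|^2=\sum_{z_j>d^{1/4}}a_j\leq\frac{2(\kappa+1)}{\log d},\qquad
\Tr\{Z_0\beta\}\geq\sum_{z_j>0}\frac{a_j}{z_j}-d^{-1/4}\geq2^{-\kappa/2}-d^{-1/4}. \label{eq:Z}
\end{equation}

\emph{Step 4: estimating one overlap in two ways.} The operator $Z_0$ is supported on $B_0\otimes J$, and the corresponding component of $YV\zeta$ is $\sqrt\eta\,\Xi$. Hence
\begin{equation}
|\langle Z_0\Xi,W\zeta\rangle|\geq\sqrt\eta\,(2^{-\kappa/2}-d^{-1/4})-o(1). \label{eq:overlap}
\end{equation}
For an upper bound, insert $1=G+(1-G)$. By \eqref{eq:dom}, \eqref{eq:test}, and $\zeta_{R'}\leq\pi_{R'}$,
\begin{equation}
|\langle Z_0\Xi,GW\zeta\rangle|^2\leq\Tr\{|\Phi\rangle\langle\Phi|_{R'B_0}(\pi_{R'}\otimes Z_0G\Sigma GZ_0)\}\leq d^{-2}\|Z_0\|^2\Tr\{G\Sigma\}\leq d^{-1/2}.
\end{equation}
Both $\zeta_A$ and $P/d$ are at most $2\bar\rho$. Moreover, $Z\Xi$ has marginal $\alpha$ on $BJ$, which is within $o(1)$ of $\cM(P/d)$. From \eqref{eq:test} and \eqref{eq:Z},
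\begin{equation}
\|\sqrt{1-G}\,W\zeta\|\leq\sqrt{\frac{2h}{\log d}},\qquad\|\sqrt{1-G}\,Z_0\Xi\|\leq\frac{\sqrt{2h}+\sqrt{4h+2}}{\sqrt{\log d}}+o(1).
\end{equation}
The product of these bounds is at most $(5h+1)/\log d+o(1)$. Comparing with \eqref{eq:overlap}, and letting $n\to\infty$, we find
\begin{equation}
2^{-c}\leq\frac{5c+1}{\sqrt{\log d}}+2d^{-1/4}\sqrt{\log d}.
\end{equation}
This forces $c\geq(\frac12-o(1))\log\log d$ as $d\to\infty$.
\end{proof}

\subsection{Cost without a background message}

The next proposition is an instance of the obstruction discovered in \cite{AGHY}. I include a short proof to show that the same channels exhibit it, even when feedback is free.

\begin{proposition}
For all $d\geq4$, we have $\Ctot(\cN_d)\geq2\log d-\log\log d-2$.
\end{proposition}

\begin{proof}
Consider codes with at most $nc$ forward bits and vanishing error, and input $\psi$ in every call. Some call uses at most $c$ bits in expectation. Let $p_\ell$ be the probability that it uses at most $\ell$ bits. Keeping the earlier inputs fixed, let $\cM_\ell:A\to B$ be the completely positive map describing the call on that event.

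The event has a classical record. By \eqref{eq:KSW}, it therefore corresponds, up to an error $o(1)$, to a measurement operator $M_\ell$ on the environment of $V$. Thus $p_\ell=\Tr\{M_\ell\pi_E\}+o(1)$ and
\begin{equation}
\langle\Phi|\cM_\ell(\zeta_{R'A})|\Phi\rangle=\eta p_\ell+o(1).
\end{equation}
Now truncate or pad the call to exactly $\ell$ bits. The joint state of $R'$ and Bob is initially bounded by $\pi_{R'}\otimes\tau$ for some state $\tau$. Local operations and feedback preserve a bound of this form, and each classical bit multiplies it by two. The left side above is consequently at most $2^\ell/d^2$, so that $p_\ell\leq2^\ell/(\eta d^2)+o(1)$. Summing $1-p_\ell$ over $0\leq\ell<\lceil\log(\eta d^2)\rceil$ gives $c\geq\log(\eta d^2)-2$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

This paper has addressed the question from \cite{W18} of whether the mutual information still governs channel simulation when the test is sequential. If every forward bit is charged, it does not, as the results of \cite{AGHY} already suggest. It also fails for the net cost when communication is one way. With free entanglement and feedback, however, the net cost of every finite-dimensional channel equals its mutual information up to a logarithmic term independent of the dimension. The difference per channel use vanishes as the permitted delay grows.

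Several points remain open. I have not shown that the logarithmic term is necessary for the net cost, nor have I excluded the possibility that $\Cnet(\cN)=I(\cN)$ for all channels. The constants were not optimized, and for a channel of small dimension with no delay, the upper bound in Theorem~\ref{thm:main} is weaker than teleportation. The bandwidth $w$, the entanglement, and the feedback are finite, but I have given no dimension-independent bound on them. It would be useful to know how much feedback is really required.

Finally, Theorem~\ref{thm:oneway} concerns zero delay. Does a large but fixed delay bring the one-way net cost down to the mutual information? And does Theorem~\ref{thm:oneshot} extend to state redistribution, with the conditional mutual information as the leading term?

\end{document}
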